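\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Nash Equilibrium Seeking for Mixed-Order Games with Strong Unknown Coupling and Latency: An Exponential Gap Between Deterministic and Randomized Update Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When feedback acts with a latency, strong unknown dynamics cannot be suppressed by high gain and have to be predicted. This paper determines how the cost of doing so grows with the number $N$ of players. We consider strongly monotone games among first- and second-order integrators whose unknown, time-invariant coupling has a known Euclidean Lipschitz bound. Inputs are unconstrained and piecewise constant, measurements are exact, and messages cross the network within one latency. For any fixed Lipschitz bound and latency, we construct a distributed randomized strategy that updates its inputs $O(\sqrt N)$ times per latency and builds no model of the coupling. It converges globally and exponentially in mean to the Nash equilibrium, up to a term proportional to the disturbance bound. We then prove two lower bounds, which hold even for centralized strategies once the Lipschitz bound, measured in units of the latency, exceeds an absolute constant. To avoid a transient that is exponential in $N$, every randomized strategy needs $\Omega(\sqrt{N/\log N})$ updates per latency, and every deterministic strategy needs $e^{\Omega(N)}$. A radial basis function network attains $e^{O(N)}$.
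\end{abstract}

\section{Introduction}

Distributed Nash equilibrium seeking was developed for players with ideal dynamics \cite{YeHu}, and much subsequent effort has gone into making it robust. Disturbances generated by exosystems were treated in \cite{Romano}, extended state observers were used in \cite{YeESO}, and parametric uncertainties were addressed in \cite{Tang,Huang}. Ye, Ding and Yin \cite{YDY} considered a mixture of first- and second-order players, each driven by an unknown Lipschitz function of the actions of \emph{all} players. They compensated this function with a radial basis function neural network (RBFNN) and proved semi-global practical convergence.

The analysis in \cite{YDY} uses instantaneous feedback, with gains that grow with the Lipschitz constants. A latency $\tau$ in the loop limits such gains, since $\dot x(t)=-kx(t-\tau)$ is unstable for $k\tau>\pi/2$. Predictor feedback removes this limit \cite{KK,Bhan}, but it needs a model, and approximating a Lipschitz function of $N$ actions takes exponentially many samples. This raises a basic question about the neural-network approach. Must the players learn their coupling, at exponential cost, in order to reach the equilibrium?

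The closest results concern the capability of feedback. For scalar discrete-time plants, Xie and Guo \cite{XieGuo} found the critical Lipschitz constant $3/2+\sqrt2$. Xue and Guo \cite{XueGuo} bounded the admissible sampling period for scalar continuous-time plants. Liu \cite{Liu} recently proved that the discrete-time critical constant tends to one as the dimension grows. Chen and Hazan \cite{ChenHazan} showed that unknown discrete-time linear plants can force an exponential cost even on randomized controllers. In these models the controller makes one decision per feedback round trip. A physical player can update its input many times during one latency, and to our knowledge the required number of updates has not been determined.

This paper determines its dependence on $N$. We assume a strongly monotone game, exact measurements, unconstrained inputs, and network-wide relaying within one latency. The latency and the Lipschitz bound of the joint coupling are held fixed as $N$ grows. The contributions are as follows.
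\begin{enumerate}
\item A distributed randomized strategy achieves global exponential convergence in mean, with a linear disturbance gain, using $O(\sqrt N)$ updates per latency (Theorem \ref{thm1}). The latency and the Lipschitz bound may be arbitrarily large. In each cycle the coupling is sampled at a number of points that is independent of $N$, and each player broadcasts two numbers.
\item When the Lipschitz bound, in units of the latency, exceeds an absolute constant, every deterministic strategy with a subexponential update rate can be made to diverge exponentially for an exponentially long time (Theorem \ref{thm3}). An RBFNN-based strategy succeeds at an exponential rate (Theorem \ref{thm2}).
\item Under a condition of the same kind, every randomized strategy with $o(\sqrt{N/\log N})$ updates per latency has an exponentially large transient (Theorem \ref{thm4}). The proposed rate is thus optimal up to a factor of order $\sqrt{\log N}$.
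\end{enumerate}

Several ingredients come from earlier work. Smoothing a nonlinearity by dither is classical \cite{Zames}, as is Gaussian smoothing \cite{Nesterov}. Subtracting a value recorded at the same random sample is the variance reduction idea of \cite{SVRG}. Periodic estimation and control phases were used for delayed linear plants in \cite{Miller}. Our lower bounds use Lipschitz extension of an adversarial trajectory, as in \cite{Liu}, and hidden chains of random directions, as in \cite{Nemirovski,Carmon}. A separation between deterministic and randomized methods is also known in nonsmooth optimization \cite{Jordan}. Unlike an oracle query, however, each probe here moves the plant, and this disturbance is what produces the rate $\sqrt N$.

Section \ref{pre} collects the tools and Section \ref{prob} states the problem. Section \ref{main} presents the strategy, its analysis and the lower bounds. Section \ref{conc} concludes.

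\section{Preliminaries}\label{pre}

Norms are Euclidean, $s_+=\max\{s,0\}$, and $\inf\emptyset=\infty$.

\textbf{Gaussian smoothing:} For $g:\R^N\to\R^N$ and $\sigma\ge0$, let $g_\sigma(y)=\E g(y+\sigma\xi)$, where $\xi$ is a standard Gaussian vector.

\begin{Lemma}\label{smooth}
Let $g$ be $L$-Lipschitz. For each $y$ and $\sigma\geq 0$ there is a matrix $\Gamma$ with $\|\Gamma\|\le L$ such that, for all $a\in\R^N$,
\begin{equation}
\|g_\sigma(y+a)-g_\sigma(y)-\Gamma a\|\le L\|a\|\min\{2,\|a\|/\sigma\}.
\end{equation}
For $\sigma=0$ we take $\Gamma=0$ and read the minimum as $2$.
\end{Lemma}
\begin{Proof}
See Section \ref{app1}.
\end{Proof}

\textbf{Extension and concentration:} We use the following standard facts.

\begin{Lemma}\cite{Kirszbraun}\label{kirsz}
An $L$-Lipschitz map from a subset of $\R^n$ to $\R^n$ has an $L$-Lipschitz extension to $\R^n$.
\end{Lemma}

\begin{Lemma}\cite{Ball,Vershynin}\label{conce}
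Let $s>0$. (i) If $a$ is uniform on the unit sphere of $\R^n$ and $a'$ is a fixed unit vector, then $\Pr(|\langle a,a'\rangle|\ge s)\le2e^{-ns^2/2}$. (ii) For $n\geq n'$, the least singular value of an $n\times n'$ standard Gaussian matrix is at least $\sqrt n-\sqrt{n'}-s$ with probability at least $1-2e^{-s^2/2}$.
\end{Lemma}

\section{Problem Description}\label{prob}

There are $N$ players. Player $i$ has an action $x_i\in\R$, a private cost $f_i(x)$, and dynamics
\begin{equation}\label{plant}
x_i^{(r_i)}=u_i+g_i(x)+d_i(t),\qquad r_i\in\{1,2\},
\end{equation}
where $x=[x_1,\dots,x_N]^T$. This is the model of \cite{YDY}. Let $v$ collect the velocities of the second-order players and put $X=(x,v)$. Then
\begin{equation}
\dot X=JX+B(u+g(x)+d),\qquad \|J\|\le1,\quad B^TB=I,\quad B^TJ=0.
\end{equation}
The action part of a state vector is denoted by the corresponding lower-case letter. For $p\in\R^N$ we write $\bar p=(p,0)$, so that $J\bar p=0$.

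Every measurement, including a player's own, can affect the inputs only after a known latency $\tau>0$. \emph{We take $\tau$ as the unit of time.} This multiplies $g_i$ by $\tau^{r_i}$, so a long latency and a strong coupling both appear as a large Lipschitz constant.

\begin{Assumption}\label{a1}
Each $f_i$ is continuously differentiable in $x_i$. The map $\mathcal P(x)=[\partial f_i(x)/\partial x_i]_{i=1}^N$ is $\ell$-Lipschitz and $\mu$-strongly monotone, with known $\ell,\mu>0$.
\end{Assumption}

\begin{Assumption}\label{a2}
The unknown map $g=[g_i]_{i=1}^N:\R^N\to\R^N$ is $L$-Lipschitz, with known $L$. The disturbance is measurable and satisfies $\|d(t)\|\le\bar d$, with unknown $\bar d$.
\end{Assumption}

\begin{Assumption}\label{a3}
The players share a clock and measure their own states exactly. They communicate over a connected graph, and data broadcast at time $t$ are relayed in time to be used in every player's input from $t+1$ on.
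\end{Assumption}

Under Assumption \ref{a1}, the unique Nash equilibrium $x^*$ is the zero of $\mathcal P$. We measure the initial error by
\begin{equation}
E_0=\|X(0)-\bar x^*\|+\|g(x^*)\|.
\end{equation}

A \emph{strategy with update rate $1/h$} holds $u$ constant on each interval $[jh,(j+1)h)$. The held value is zero if $jh<1$. Otherwise it is a measurable function of the history $X|_{[0,jh-1]}$ and of a random seed. The strategy is \emph{deterministic} if it does not use the seed. The map $g$, the disturbance and the initial state are fixed before the seed is drawn. The problem is to steer $x$ to $x^*$ at the lowest possible update rate.

\begin{Remark}
This definition allows centralized strategies that know $x^*$, observe the state continuously, and have unlimited memory and computing power. The lower bounds apply to all of them. Note also that $L$ bounds the joint map $g$. Individual constants $\eta_i$, as in \cite{YDY}, give $L\le(\sum_i\eta_i^2)^{1/2}$. If each $g_i$ involves at most $k$ actions and each action enters at most $k$ of the $g_i$, then $L\le\sqrt k\max_i\eta_i$ for every $N$.
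\end{Remark}

\section{Main Results}\label{main}

\subsection{Method Establishment}

The players first visit a few distant random points very quickly and record the drift there. They then revisit the same points slowly and subtract the recorded values. During this replay the coupling acts almost like an affine map. That map remains unknown, but the resulting motion is so smooth that each player can predict its own state by polynomial extrapolation.

Two local operations are used. The first is the \emph{drift measurement} over a hold interval,
\begin{equation}\label{drift}
\hat w(t)=\frac{B^T(X(t+h)-X(t))}{h}-u(t)=\frac1h\int_t^{t+h}(g(x)+d)\,ds.
\end{equation}
The second is a \emph{jump} by $\Delta=(\Delta^x,\Delta^v)$, which takes two hold intervals. A first-order player adds $\Delta_i^x/(2h)$ to its input on both intervals. A second-order player adds, in turn,
\begin{equation}
\frac{\Delta_i^x}{h^2}-\frac{\Delta_i^v}{2h}\qquad\text{and}\qquad-\frac{\Delta_i^x}{h^2}+\frac{3\Delta_i^v}{2h}.
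\end{equation}
These inputs take $\dot Q=JQ+Bu$ from $0$ to $\Delta$, with $\|q\|\le2\|\Delta\|$ and velocities of norm at most $2\|\Delta\|/h$ on the way, provided $h\le 1$. A jump by $a\in\R^N$ means a jump by $\bar a$. In that case each $q_i$ moves monotonically from $0$ to $a_i$.

The parameters are a gain $K$, an integer $m\ge2$, a multiple $M$ of $2m$, and a period $h$ such that $1/(Mh)$ is an integer not less than $5$. Time is divided into epochs $k=0,1,\dots$ of length $6+2h$. Player $i$ stores the $i$th entries of a reference $p_k$ and a feedforward term $\gamma_k$, with $p_0=x(0)$ and $\gamma_0=0$. Below, time is counted from the start of epoch $k$. The base input is $-\gamma_k$ except during the replay, and jumps are added to the base input.

\begin{enumerate}
\item \emph{Scale.} Each player broadcasts its entry of $p_k$ and its share of
\begin{equation}
\rho^2=\|X(0)-\bar p_k\|^2+\|\hat w(0)-\gamma_k\|^2.
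\end{equation}
The players set
\begin{equation}\label{update}
\sigma=K\rho,\qquad\gamma_{k+1}=\hat w(0),\qquad p_{k+1}=p_k-\frac{\mu}{\ell^2}\mathcal P(p_k).
\end{equation}
They draw fresh independent standard Gaussian vectors $\xi_1,\dots,\xi_M\in\R^N$. Each player draws, and knows, only its own entries.

\item \emph{Record.} Starting at time $2$, for $j=1,\dots,M$ in turn, the players jump by $\sigma\xi_j$, measure the drift $w_j$ over one hold interval, and jump by $-\sigma\xi_j$. This ends at time $2+5Mh\le3$.

\item \emph{Replay.} The interval $[4,6]$ is split into $M$ equal slots. In slot $j$ the base input is $-w_j$. The slot begins with a jump by $\sigma\xi_j$ and ends with a jump by $-\sigma\xi_j$.

\item \emph{Correct.} On $[6,6+2h]$ the players jump by $\bar p_{k+1}-\hat X$, where
\begin{equation}\label{extrap}
\hat X=\sum_{l=0}^m\omega_lX(4+l/m),\qquad\omega_l=\prod_{0\le l'\le m,\ l'\ne l}\frac{2m-l'}{l-l'}.
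\end{equation}
This is the Lagrange extrapolation of the sampled states to time $6$.
\end{enumerate}

Every measurement is used at least one time unit after it is taken, so this is a strategy in the sense of Section \ref{prob}. Only Step 1 needs communication.

\subsection{Convergence Analysis}

Let $e_k$ be the value of $\|X-\bar p_k\|$ at the start of epoch $k$, and put
\[
b_k=\|\gamma_k-g(p_k)\|,\qquad\delta_k=\|p_{k+1}-p_k\|.
\]
Write $\E_k$ for expectation conditional on the draws of the earlier epochs.

\begin{Lemma}\label{epoch}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\epsilon\in(0,1]$. There are $K,m,M$ and $C'$, depending only on $L$ and $\epsilon$, and a period $h$ with $1/h\le C'\sqrt N$, such that
\begin{align}
\E_ke_{k+1}&\le\epsilon(e_k+b_k)+C'(\bar d+\delta_k),\label{ea}\\
b_{k+1}&\le Le_k+\epsilon(e_k+b_k)+C'(\bar d+\delta_k),\label{eb}\\
\E_k\sup_{\text{epoch }k}\big(\|x-p_k\|+h\|v\|\big)&\le C'\sqrt N(e_k+b_k+\bar d+\delta_k).\label{ec}
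\end{align}
\end{Lemma}

\begin{Proof}
We drop the index $k$ and put $S=e+b+\bar d$. The letter $C$ denotes constants that depend only on $L$. The parameters will be chosen so that $K\ge1$ and $KMh\sqrt N\le1$.

\emph{Step 1: the scale.} On $[0,2]$,
\[
\dot X=J(X-\bar p)+B(g(x)-g(p))+B(g(p)-\gamma+d).
\]
Gr\"onwall's inequality gives $\|X-\bar p\|+\|\dot X\|\le CS$ there. By \eqref{drift},
\begin{equation}\label{w0}
\|\hat w(0)-g(p)\|\le Le+ChS+\bar d.
\end{equation}
For small $h$ this proves \eqref{eb}. It also gives $\rho\le CS$ and $b\le\rho+Le+ChS+\bar d$. As $e\le\rho$, we obtain $S\le C(\rho+\bar d)$ for small $h$. Hence
\begin{equation}\label{alt}
\text{either}\quad\rho>\bar d\ \text{ and }\ S\le C\rho,\qquad\text{or}\quad S\le C\bar d.
\end{equation}

\emph{Step 2: the record.} Define $Y$ on $[0,6]$ by
\[
\dot Y=JY+B(g(y)-\gamma),\qquad Y(0)=X(0),
\]
and put $y_*=y(2)$. Then $\|Y-\bar p\|+\|\dot Y\|\le CS$. Neither $Y$ nor $\sigma$ depends on $\xi_1,\dots,\xi_M$.

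Let $Q$ be the response of $\dot Q=JQ+Bu$, $Q(0)=0$, to the jump inputs alone. Put
\[
Z=X-Q,\qquad\Theta=\bar d+h\sigma\sum_{j=1}^M\|\xi_j\|+MhS.
\]
Since $\E\|\xi_j\|\le\sqrt N$,
\begin{equation}\label{theta}
\E_k\Theta\le\bar d+CKMh\sqrt N\,S.
\end{equation}
On $[0,4]$ we have $\dot Z=JZ+B(g(z+q)-\gamma+d)$ and $\int_0^4\|q\|\,dt\le5\Theta$. Therefore $\|Z-Y\|\le C\Theta$ there. While $w_j$ is measured, $q=\sigma\xi_j$ and $\|y-y_*\|\le CMhS$. Thus
\begin{equation}\label{rec}
\|w_j-g(y_*+\sigma\xi_j)\|\le C\Theta,\qquad j=1,\dots,M.
\end{equation}

\emph{Step 3: the replay.} Take $\Gamma$ from Lemma \ref{smooth} at the point $y_*$, and define $\tilde Z$ on $[4,6]$ by
\begin{equation}\label{lin}
\dot{\tilde Z}=J\tilde Z+B\Gamma(\tilde z-y_*),\qquad\tilde Z(4)=Y(4).
\end{equation}
This trajectory does not depend on $\xi_1,\dots,\xi_M$ either, and $\|\tilde Z-\bar p\|+\|\dot{\tilde Z}\|\le CS$. For $t$ in slot $j$, let
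\[
G(t)=g(\tilde z(t)+\sigma\xi_j)-g(y_*+\sigma\xi_j).
\]
The same $\xi_j$ appears in both terms, so $\|G(t)\|\le CS$ for every $\sigma$ and $N$. In slot $j$,
\begin{equation}\label{split}
\frac{d}{dt}(Z-\tilde Z)=J(Z-\tilde Z)+B(F_1+F_2+F_3+F_4),
\end{equation}
where
\begin{align*}
F_1&=g(z+q)-g(\tilde z+\sigma\xi_j),&F_2&=g(y_*+\sigma\xi_j)-w_j+d,\\
F_3&=\E_kG-\Gamma(\tilde z-y_*),&F_4&=G-\E_kG.
\end{align*}
We bound the four terms in turn.
\begin{itemize}
\item We have $\|F_1\|\le L\|Z-\tilde Z\|+L\|q-\sigma\xi_j\|$. The last term vanishes outside the jumps, and its integral over $[4,6]$ is at most $4L\Theta$.
\item By \eqref{rec}, $\|F_2\|\le C\Theta$.
\item Since $\E_kG=g_\sigma(\tilde z)-g_\sigma(y_*)$, Lemma \ref{smooth} applies to $F_3$. It gives $\|F_3\|\le CS/K$ in the first case of \eqref{alt}, and $\|F_3\|\le C\bar d$ in the second.
\item For fixed $t$, the integral $\int_4^tF_4\,ds$ is a sum of at most $M$ conditionally independent centered vectors, each of norm at most $CS/M$. Its second moment is at most $CS^2/M$, so its expected norm is at most $CS/\sqrt M$.
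\end{itemize}
Integrate \eqref{split}, take expected norms, and apply Gr\"onwall's inequality. With \eqref{theta}, this gives for $t\in[4,6]$
\begin{equation}\label{close}
\E_k\|Z(t)-\tilde Z(t)\|\le C(\chi S+\bar d),\qquad\chi=\frac1K+\frac1{\sqrt M}+KMh\sqrt N.
\end{equation}
Using only $\|F_3\|+\|F_4\|\le CS$, we also obtain the pathwise bound
\begin{equation}\label{crude}
\|Z-\bar p\|\le C(S+\Theta)\quad\text{on }[0,6].
\end{equation}

\emph{Step 4: the prediction.} Differentiating \eqref{lin} shows that $\|\tilde Z^{(m+1)}\|\le C(1+L)^mS$. The nodes in \eqref{extrap} and the time $6$ are slot boundaries, where $X=Z$. Apply the Lagrange remainder formula to each scalar projection of $\tilde Z$, and then use \eqref{close}. With $\Omega_m=1+\sum_l|\omega_l|$, we get
\begin{equation}\label{pred}
\E_k\|\hat X-X(6)\|\le C\frac{(2+2L)^{m+1}}{(m+1)!}S+C\Omega_m(\chi S+\bar d).
\end{equation}

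\emph{Step 5: the correction.} The last jump $\Delta=\bar p_{k+1}-\hat X$ satisfies
\[
\|\Delta\|\le\delta+\|X(6)-\bar p\|+\|\hat X-X(6)\|.
\]
During this jump $\|q\|\le2\|\Delta\|$, so \eqref{crude} gives $\|\dot Z\|\le C(S+\Theta+\|\Delta\|)$. Since $X(6+2h)=Z(6+2h)+\Delta$,
\begin{equation}\label{last}
e_{k+1}\le C\|\hat X-X(6)\|+Ch(S+\Theta+\delta).
\end{equation}

Choose $m$ so that the first coefficient in \eqref{pred} is small. Next choose $K$ and $M$ so that $\Omega_m(1/K+1/\sqrt M)$ is small. Finally take $1/h=M\lceil C''\sqrt N\rceil$ with $C''$ large. All these constants depend only on $L$ and $\epsilon$, and \eqref{ea} follows from \eqref{theta}, \eqref{pred} and \eqref{last}.

For \eqref{ec}, write $X=Z+Q$. On $[0,6]$ the part $Z$ is bounded by \eqref{crude}. The part $Q$ contributes at most $C\sigma\sum_j\|\xi_j\|$, whose mean is at most $CKM\sqrt NS$. On $[6,6+2h]$ the two parts contribute at most $C(S+\Theta+\|\Delta\|)$, whose mean is at most $C'(S+\delta)$.
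\end{Proof}

\begin{Theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} hold. For every $L$, every $N$ and every mixture of orders, the above strategy can be tuned so that $1/h\le C_L\sqrt N$ and, for all admissible $g$ and $d$ and all initial states,
\begin{equation}\label{goal}
\E\|x(t)-x^*\|\le C_*\sqrt N\,\big(e^{-\lambda t}E_0+\bar d\big),\qquad t\ge0.
\end{equation}
Here $C_L,K,m,M$ depend only on $L$, and $C_*,\lambda>0$ depend only on $L$ and $\ell/\mu$. If $d$ is constant, then $x(t)\to x^*$ and $v(t)\to0$ exponentially, almost surely.
\end{Theorem}

\begin{Proof}
The gradient step in \eqref{update} is a contraction with factor $\vartheta=(1-\mu^2/\ell^2)^{1/2}$. Hence $\|p_k-x^*\|\le\vartheta^kE_0$ and $\delta_k\le2\vartheta^kE_0$. Let $\beta=1/(4+4L)$ and $V_k=e_k+\beta b_k$. Lemma \ref{epoch} with $\epsilon=\beta/8$ gives
\[
\E_kV_{k+1}\le\tfrac12V_k+2C'(\bar d+\delta_k).
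\]
Also $V_0\le\|v(0)\|+\|g(x(0))\|\le(1+L)E_0$. Fix $\vartheta_1\in(\max\{\vartheta,1/2\},1)$. Then $\E V_k$ is at most a constant times $\vartheta_1^kE_0+\bar d$. Epochs have length between $6$ and $7$, so \eqref{ec} yields \eqref{goal}.

A constant disturbance can be absorbed into $g$, so for the last claim we may take $\bar d=0$. By \eqref{ec}, the sum $\sum_k\vartheta_1^{-k/2}\sup_{\text{epoch }k}\|X-\bar x^*\|$ then has finite mean. It is therefore finite almost surely.
\end{Proof}

\begin{Remark}
A term proportional to $\bar d$ is unavoidable, since no strategy can respond to what the disturbance did during the last time unit. The constants obtained above grow at least exponentially with $L$, and the dither inputs are of order $\sigma h^{-r_i}$. Theorem \ref{thm1} therefore describes the dependence on $N$ and is not a practical tuning rule.
\end{Remark}

For comparison, we next let the players learn the coupling with an RBFNN.

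\begin{Theorem}\label{thm2}
Under Assumptions \ref{a1}--\ref{a3}, there is a deterministic distributed strategy with $1/h\le e^{C_LN}$ such that $\|x(t)-x^*\|\le C_*(e^{-\lambda t}E_0+\bar d)$ for all $t\ge0$. The constants have the same dependence as in Theorem \ref{thm1}.
\end{Theorem}

\begin{Proof}
We use the notation of Lemma \ref{epoch}. Choose $C_0=C_0(L)$ so that $\|y(t)-y_*\|\le C_0\rho$ on $[2,6]$ in the first case of \eqref{alt}. Let $\Pi$ be the projection onto the ball of radius $C_0$ centered at the origin. Take $K=1$, and let $\xi_1,\dots,\xi_M$ be a fixed $\eta$-net of this ball, with $M\le(1+2C_0/\eta)^N$.

Keep the scale and record steps and omit the replay, so that the base input is always $-\gamma$. The players broadcast their entries of $X(2)$, $\gamma$ and $w_1,\dots,w_M$, and form
\[
\hat g(x)=\frac{\sum_jw_js_j(x)}{\sum_js_j(x)},\qquad s_j(x)=\Big(2\eta-\Big\|\Pi\Big(\frac{x-x(2)}{\rho}\Big)-\xi_j\Big\|\Big)_+.
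\]
The denominator is at least $\eta$. In the correction step, $\hat X$ is the state at time $6$ of the disturbance-free model with coupling $\hat g$ and input $-\gamma$, started from $X(2)$.

Let $\tilde g(x)=g(y_*+\rho\Pi((x-y_*)/\rho))$. If $\rho=0$, set $\hat g=w_1$ and $\tilde g=g(y_*)$. The map $\tilde g$ is $L$-Lipschitz, and \eqref{alt} gives $\|\tilde g(y(t))-g(y(t))\|\le C\bar d$ on $[2,6]$. Step 2 of Lemma \ref{epoch} now gives $\|Z-Y\|\le C\Theta$ on all of $[0,6]$, with $\Theta\le\bar d+CMhS$. Together with \eqref{rec}, this shows $\sup_x\|\hat g(x)-\tilde g(x)\|\le C(\Theta+\eta S)$. By Gr\"onwall's inequality,
\[
\|\hat X-X(6)\|\le C(\eta+Mh)S+C\bar d.
\]
Use this in place of \eqref{pred}, with $\eta$ and $Mh$ small constants. Then \eqref{ea}--\eqref{ec} hold without expectations. The factor $\sqrt N$ in \eqref{ec} is not needed, because $\|q\|\le C_0\rho$ on $[0,6]$. The proof of Theorem \ref{thm1} now applies.
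\end{Proof}

\subsection{Lower Bounds on the Update Rate}

Suppose that $n$ of the players have the same order $r$. We take $d=0$ and translate $x^*$ to the origin. The other players start at rest at the origin and have $g_i=0$, and the coupling will depend only on the $n$ selected actions. In the proofs, $x$ and $u$ denote the corresponding $n$-vectors. We repeatedly use the following consequence of the latency:
\begin{equation}\label{causal}
\text{the seed and }X|_{[0,t]}\text{ determine }u|_{[0,t+1]}.
\end{equation}

\begin{Theorem}\label{thm3}
Let $n$ exceed an absolute constant, and let $L\ge24$ if $r=1$, or $L\ge144$ if $r=2$. For every deterministic strategy with $1/h\le e^{n/300}$, there are an $L$-Lipschitz map $g$ with $g(x^*)=0$ and an initial state with $E_0\le1$ such that
\begin{equation}
\|x(t)-x^*\|\ge4^t/96\qquad\text{for all }0\le t\le e^{n/300}.
\end{equation}
\end{Theorem}

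\begin{Proof}
We first run the strategy against a forcing signal $w(t)$, and then show that $w(t)$ is a Lipschitz function of $x(t)$. Put $T=e^{n/300}$, $\varphi_k(t)=(1-|2t-k|)_+$ and
\[
w(t)=\sum_{0\le k\le2T+1}2^k\varphi_k(t)a_k,
\]
with unit vectors $a_k\in\R^n$ to be chosen. Let $x^{(r)}=u+w$ start at rest at the origin at time $-1/2$, with $u=0$ before time $1$. The resulting state at time $0$ is the initial state, and its norm is at most $1$. Let $\mathcal I$ denote integration from $-1/2$, and define
\[
\Phi_k=2^k\mathcal I^r\varphi_k,\qquad x_{<k}=\mathcal I^ru+\sum_{j<k}\Phi_ja_j.
\]

\emph{Step 1: choice of the directions.} The vector $a_k$ has no effect up to time $(k-1)/2$. By \eqref{causal}, the vectors $a_0,\dots,a_{k-1}$ therefore determine $x_{<k}$ on $[-1/2,(k+1)/2]$. On that interval, $x_{<k}$ is piecewise polynomial of degree at most $3$, with $O(T/h+T)=O(e^{n/150})$ pieces. Hence all its increments $\Delta=x_{<k}(t)-x_{<k}(s)$ lie in a union of $O(e^{n/75})$ subspaces of dimension at most $8$.

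By Lemma \ref{conce}(i), the projection of a random unit vector onto one such subspace is longer than $1/2$ with probability at most $16e^{-n/64}$. For large $n$ we can thus choose $a_k$ with $|\langle a_k,\Delta\rangle|\le\|\Delta\|/2$ for all these increments. Consequently,
\begin{equation}\label{angle}
\|\Delta+\beta a_k\|\ge\tfrac{\sqrt3}{2}\max\{\|\Delta\|,|\beta|\}\qquad\text{for all }\beta\in\R.
\end{equation}

\emph{Step 2: the Lipschitz bound.} Let $0\le t\le T$ and $-1/2\le s<t$. Put $k=\lfloor2t\rfloor$, $\theta=\min\{2(t-s),1\}$ and $\beta_j=\Phi_j(t)-\Phi_j(s)\ge0$. Up to time $t$ we have $x=x_{<k}+\Phi_ka_k+\Phi_{k+1}a_{k+1}$. Applying \eqref{angle} for $k+1$ and then for $k$ gives
\[
\|x(t)-x(s)\|\ge\tfrac34\max\{\beta_k,\beta_{k+1}\}\ge\tfrac12\big(\beta_k+\tfrac12\beta_{k+1}\big)=2^{k-1}\big(\Psi(t)-\Psi(s)\big),
\]
where $\Psi=\mathcal I^r(\varphi_k+\varphi_{k+1})$. Up to time $(k+1)/2$, the function $\Psi$ is convex and nondecreasing. It vanishes at $(k-1)/2$ and equals $2^{-r}/(r+1)!$ at $k/2$. Hence
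\[
\Psi(t)-\Psi(s)\ge\Psi(k/2)-\Psi((k-\theta)/2)\ge\theta\,\Psi(k/2),
\]
and so
\begin{equation}\label{sep}
\|x(t)-x(s)\|\ge\frac{2^{k-1}\theta}{2^r(r+1)!}.
\end{equation}
On the other hand, $\|w(t)-w(s)\|\le3\cdot2^k\theta$. For $\theta<1$ this follows from $\|\dot w\|\le6\cdot2^k$ on $[s,t]$. For $\theta=1$ it follows from $\|w(s)\|\le2^k$ and $\|w(t)\|\le2^{k+1}$. Therefore
\[
\|w(t)-w(s)\|\le6\cdot2^r(r+1)!\,\|x(t)-x(s)\|\le L\|x(t)-x(s)\|.
\]

\emph{Step 3: realization.} Since $x(-1/2)=w(-1/2)=0$, Lemma \ref{kirsz} provides an $L$-Lipschitz map $g$ with $g(0)=0$ and $g(x(t))=w(t)$ on $[0,T]$. The strategy is deterministic and solutions are unique on each hold interval. The closed loop with this $g$ therefore produces exactly the constructed trajectory. Finally, \eqref{sep} with $s=-1/2$ gives $\|x(t)\|\ge2^k/48\ge4^t/96$.
\end{Proof}

This construction tailors $g$ to the inputs of the strategy, so it cannot be used against a random seed. The next one uses a coupling that is independent of the seed. It contains an instability that moves through hidden directions faster than feedback can follow. Finding these directions early requires a large excursion. If the input is held too long, that excursion itself advances the instability.

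\begin{Theorem}\label{thm4}
There is an absolute constant $c>0$ with the following property. Let $n$ exceed an absolute constant, and let $L\ge84$ if $r=1$, or $L\ge1176$ if $r=2$. For every strategy with $1/h\le c\sqrt{n/\log n}$, there are an $L$-Lipschitz map $g$ with $g(x^*)=0$ and an initial state with $E_0>0$ such that
\begin{equation}
\sup_{0\le t\le n}\E\|x(t)-x^*\|\ge2^{n/3}E_0.
\end{equation}
\end{Theorem}

\begin{Proof}
Put $\varepsilon=11\sqrt{(\log n)/n}$ and $c=1/3520$, so that $h\ge320\varepsilon$. A strategy with period $h$ is also a strategy with period $h/j$ for every positive integer $j$. We may therefore assume $320\varepsilon\le h\le640\varepsilon$.

\emph{Step 1: the coupling.} Let $a_0,\dots,a_{n-1}$ be a uniformly random orthonormal basis, independent of the seed. Put
\[
H=\lfloor n/2\rfloor,\qquad\delta=1/7,\qquad\kappa=6\,r!\,\delta^{-r},\qquad R_k=2^{k+1}/h.
\]
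Define $g=\sum_{k=1}^H\alpha_ka_k$, where
\begin{equation}\label{chain}
\alpha_k(x)=\kappa\big(\langle a_{k-1},x\rangle-2^{k-1}\big)_++\kappa\min\{(\|x\|-R_k)_+,R_k\}.
\end{equation}
By orthonormality, the first terms together define a $\kappa$-Lipschitz map. So do the second terms, because they vary on the nonoverlapping ranges $R_k\le\|x\|\le R_{k+1}$. Thus $g$ is Lipschitz with constant $2\kappa\le L$, and $g(0)=0$.

Start at rest at $x(0)=3a_0$, so that $E_0=3$. With $\mathcal I$ now denoting integration from $0$,
\[
x=U+\sum_{k=0}^HA_ka_k,\qquad U=\mathcal I^ru,\quad A_0=3,\quad A_k=\mathcal I^r\alpha_k(x)\quad(k\ge1).
\]
Each $A_k$ is nondecreasing. Let $t_0=T_0=0$, and for $1\le k\le H$ let
\[
t_k=\inf\{t:\alpha_j(x(t))>0\text{ for some }j\ge k\},\qquad T_k=\inf\{t:A_k(t)\ge3\cdot2^k\}.
\]
The times $t_k$ are nondecreasing in $k$. The input cannot use the direction $a_k$ before time $t_k+1$. More precisely, Section \ref{app2} shows that, with probability at least $1-1/n$,
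\begin{equation}\label{hidden}
|\langle a_k,U(t)\rangle|\le\varepsilon\|x(t)\|\quad\text{for all }0\le k\le H\text{ and }t\le\min\{t_k+1,n\}.
\end{equation}
We work on this event.

\emph{Step 2: three estimates.} Since $\varepsilon R_{k+3}\le2^k/20$,
\begin{equation}\label{track}
|\langle a_k,x(t)\rangle-A_k(t)|\le2^k/20\quad\text{if }t\le\min\{t_k+1,n\}\text{ and }\|x(t)\|\le R_{k+3}.
\end{equation}
It follows that
\begin{equation}\label{drive}
\alpha_k(x(t))\ge\kappa\min\big\{A_{k-1}(t)-\tfrac{21}{20}2^{k-1},\,2^{k-1}\big\}\quad\text{if }t\le\min\{t_{k-1}+1,n\}.
\end{equation}
Indeed, \eqref{track} bounds the first term of \eqref{chain} from below when $\|x\|\le R_{k+2}$. Otherwise the second term equals $\kappa R_k\ge\kappa2^{k-1}$. Finally, since $\kappa\delta^r/r!=6$, for every $j\ge1$
\begin{equation}\label{fill}
\alpha_k(x)\ge\kappa2^{k-1}/j\ \text{ on }[s,s+j\delta]\quad\Longrightarrow\quad T_k\le s+j\delta.
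\end{equation}

\emph{Step 3: propagation.} We prove by induction that, for $1\le k\le H$,
\begin{equation}\label{ind}
T_k\le T_{k-1}+\delta\qquad\text{and}\qquad T_k\le t_k+6\delta.
\end{equation}
The second inequality also holds for $k=0$. By the induction hypothesis, $T_{k-1}+\delta\le\min\{t_{k-1}+1,n\}$. So \eqref{drive} and \eqref{fill}, with $j=1$, give the first inequality.

The second inequality is then immediate if $k\le6$, if $t_k\ge t_{k-1}+\delta$, or if $T_{k-1}\le t_k+5\delta$. Suppose that none of these holds. Then
\begin{equation}\label{contra}
t_k+5\delta<T_{k-1}\le T_{k-2}+\delta\le\min\{t_{k-2}+1,n\}.
\end{equation}
In particular, the time restriction in \eqref{track} is met on $[0,t_k+5\delta]$ for all indices from $k-2$ on. We obtain a contradiction in each of two cases.

\emph{Case 1: $\|x\|\le R_{k-1}$ on $[0,t_k]$.} Near $t_k$ the radial terms with index at least $k$ vanish. By the definition of $t_k$, there is thus some $j\ge k$ with $\langle a_{j-1},x(t_k)\rangle\ge2^{j-1}$. For $j>k$ we have $A_{j-1}(t_k)=0$, which is incompatible with \eqref{track}. Hence $j=k$ and $A_{k-1}(t_k)\ge\frac{19}{20}2^{k-1}$.

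The function $\alpha_{k-1}(x)$ vanishes before $t_{k-1}$, and $t_{k-1}>t_k-\delta$. Its radial term vanishes on $[0,t_k]$. Since $\kappa\delta^r/r!=6$, at some time $s\le t_k$ we must have
\[
\langle a_{k-2},x(s)\rangle-2^{k-2}\ge\tfrac16\cdot\tfrac{19}{20}2^{k-1}=\tfrac{19}{60}2^{k-2}.
\]
By \eqref{track} and monotonicity, $A_{k-2}\ge\frac{76}{60}2^{k-2}$ from time $s$ on. By \eqref{drive}, $\alpha_{k-1}(x)\ge\frac{13}{60}\kappa2^{k-2}$ on $[t_k,t_k+5\delta]$. Now \eqref{fill} with $j=5$ gives $T_{k-1}\le t_k+5\delta$, contradicting \eqref{contra}.

\emph{Case 2: $\|x(s)\|>R_{k-1}$ for some $s\le t_k$.} Let $\bar R$ be the maximum of $\|x\|$ on a closed hold interval containing $s$. On this interval, $x$ is a polynomial of degree at most $2$ plus the $r$-fold integral of $g(x)$ from the left endpoint. For large $n$ we have $2\kappa h\le1/10$. The integral term then has norm at most $\bar R/10$, and its derivative has norm at most $\bar R/(10h)$.

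By Markov's polynomial inequality, the derivative of the polynomial has norm at most $(8/h)(11\bar R/10)$. Thus $\|\dot x\|\le9\bar R/h$, and $\|x\|\ge\bar R/2\ge R_{k-2}$ on a subinterval of length $h/18$. On that subinterval $\alpha_{k-3}(x)\ge\kappa R_{k-3}$. Since $\kappa\delta^{r-1}\ge42$,
\[
A_{k-3}(t_k+h+\delta)\ge\delta^{r-1}\kappa R_{k-3}\frac{h}{18}\ge\frac{42}{9}2^{k-3}>3\cdot2^{k-3}.
\]
Hence $T_{k-3}\le t_k+2\delta$ and $T_{k-1}\le t_k+4\delta$, again contradicting \eqref{contra}. This proves \eqref{ind}.

\emph{Step 4: conclusion.} By \eqref{ind}, $T_H+\delta\le\min\{t_H+1,n\}$. On $[T_H,T_H+\delta]$, \eqref{hidden} therefore gives $(1+\varepsilon)\|x\|\ge3\cdot2^H$, and so $\|x\|\ge2^{n/2}$. Averaged over the basis and the seed, $\int_0^n\|x\|\,dt$ is at least $(1-1/n)2^{n/2}/7$. By Fubini's theorem, there are a fixed basis and a time $t\le n$ with $\E\|x(t)\|\ge2^{n/2}/(8n)$. For large $n$ this exceeds $3\cdot2^{n/3}$.
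\end{Proof}

To combine the four theorems, fix a game and a mixture of orders. Call a strategy \emph{successful} if, for $d=0$ and some $\lambda>0$,
\[
\E\|x(t)-x^*\|\le2^{N/8}e^{-\lambda t}E_0
\]
for all $t\ge0$, all $L$-Lipschitz $g$ and all initial states. This is a weak requirement, as it permits an exponentially large overshoot. Let $\nu_{\rm ran}$ be the infimum of the update rates of successful strategies, and let $\nu_{\rm det}$ be the same infimum over deterministic strategies.

\begin{Corollary}\label{cor}
Let Assumptions \ref{a1}--\ref{a3} hold with $L\ge1176$. There are an absolute constant $c>0$ and a constant $C_L$ such that, for all $N\ge N_0(L,\ell/\mu)$ and every mixture of orders,
\begin{equation}
c\sqrt{N/\log N}\le\nu_{\rm ran}\le C_L\sqrt N,\qquad e^{cN}\le\nu_{\rm det}\le e^{C_LN}.
\end{equation}
The upper bounds are attained by distributed strategies.
\end{Corollary}

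\begin{Proof}
For large $N$ we have $C_*\sqrt N\le2^{N/8}$, so Theorems \ref{thm1} and \ref{thm2} give the upper bounds. At least $N/2$ players have the same order, so Theorems \ref{thm3} and \ref{thm4} give the lower bounds.
\end{Proof}

\begin{Remark}
The numerical thresholds on $L$ are not optimized, but some threshold is necessary. Run the proposed strategy with $K=0$, $m=2$ and $M=4$, which makes it deterministic. In the proof of Lemma \ref{epoch} we then have $\Gamma=0$ and $F_4=0$, and the extrapolation of $\tilde Z$ is exact. Moreover, $\|F_3\|\le CLS$ and $\Theta=\bar d+4hS$, with all constants uniform over $L\le1$. Hence, when $L$ is below an absolute constant, an update rate independent of $N$ suffices.
\end{Remark}

\section{Conclusions}\label{conc}

This paper has studied the update rate that mixed-order players need in order to reach a Nash equilibrium under latency and a strong unknown Lipschitz coupling, given exact measurements and unconstrained inputs. If exponentially large transients are excluded, deterministic strategies need the rate $e^{\Theta(N)}$, and learning the coupling with an RBFNN is optimal among them up to the constant in the exponent. Recording and replaying a random dither lowers the rate to $O(\sqrt N)$, which is optimal up to a factor of order $\sqrt{\log N}$.

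The lower bounds force very large transients but do not exclude convergence afterwards. The logarithmic gap, the exact value of $L$ at which the rate starts to depend on $N$, and the effect of input constraints remain open.

\section{Appendix}

\subsection{Proof of Lemma \ref{smooth}}\label{app1}

The case $\sigma=0$ is immediate. For $\sigma>0$, the map $g_\sigma$ is smooth and $L$-Lipschitz. Taking $\Gamma=Dg_\sigma(y)$ gives $\|\Gamma\|\le L$ and the bound $2L\|a\|$. By Rademacher's theorem, $Dg_\sigma(z)a=\E[Dg(z+\sigma\xi)a]$. Differentiating the Gaussian density gives
\[
D^2g_\sigma(z)[a,a]=\sigma^{-1}\E\big[\langle\xi,a\rangle\,Dg(z+\sigma\xi)a\big].
\]
Since $\E|\langle\xi,a\rangle|\le\|a\|$, this vector has norm at most $L\|a\|^2/\sigma$. Taylor's formula completes the proof.

\subsection{Proof of \eqref{hidden}}\label{app2}

For $k=0$ the claim holds because $U=0$ on $[0,1]$. Fix the seed and an index $k\ge1$. Let $U^k$ be the function $U$ produced when $g$ is replaced by $\sum_{1\le j<k}\alpha_ja_j$. It depends only on $a_0,\dots,a_{k-1}$. The two closed loops coincide on $[0,t_k]$, so $U=U^k$ on $[0,t_k+1]$ by \eqref{causal}.

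Condition on $a_0,\dots,a_{k-1}$ and fix a hold interval. On this interval $U^k$ stays in a subspace of dimension at most $3$. Let $W$ be the projection of that subspace onto $\{a_0,\dots,a_{k-1}\}^\perp$. If $W=\{0\}$, there is nothing to prove. Otherwise, the coordinates of $W$ in the uniformly random basis $a_k,\dots,a_{n-1}$ are distributed as the column span of an $(n-k)\times\dim W$ standard Gaussian matrix.

The first row of this matrix has norm at most $\sqrt{30\log n}$, except with probability $6n^{-5}$. By Lemma \ref{conce}(ii), for large $n$ its last $n-H-1$ rows have least singular value at least $\sqrt n/2$, except with probability $2e^{-n/200}$. Let $P$ be the orthogonal projection onto the span of $a_{H+1},\dots,a_{n-1}$. Outside these two events,
\[
|\langle a_k,U^k(t)\rangle|\le\varepsilon\|PU^k(t)\|
\]
throughout the hold interval.

There are at most $n$ indices $k$, and at most $n^2$ hold intervals meet $[0,n]$. For large $n$ the total failure probability is therefore at most $1/n$. Since $PU=Px$, \eqref{hidden} follows.

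\end{document}
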